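# Which Regret Bounds Can Be Hedged? Black-Scholes Prices and a Kraft Inequality for Second-Order Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order bound controls the regret to a benchmark through the sum $V$ of the squared instantaneous regrets to that benchmark. We ask which such bounds can be guaranteed together. The setting is online linear optimization on a bounded closed convex set with countably many benchmarks, and the bounds are monotone and do not involve the number of rounds. We assign to each bound the Black-Scholes price, in its arithmetic form, of an option that pays 1 if the bound is ever broken. The prices of any achievable family sum to at most 1. For right-continuous bounds, this condition is also sufficient in the limit of small per-round gains. This holds for any number of benchmarks, whatever their geometry, both for total regret and for regret on intervals. When instantaneous regrets have size at most $\zeta$, concave bounds $f_i$ on total regret that meet the condition are achieved up to an additive $\frac\zeta2(3+f_i(V)/\sqrt V)^2$, and the factor $\frac12$ cannot be lowered in general.

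## 1 Introduction

An option pays for a comparison made in hindsight, and a regret bound limits what such a comparison can cost. DeMarzo, Kremer and Mansour [11] used this link to turn learning algorithms into bounds on option prices. Abernethy, Bartlett, Frongillo and Wibisono [1], continuing [2], let an adversary choose returns of size at most $\zeta$ whose squares sum to at most a known budget $c$. For a convex, Lipschitz, eventually linear payoff, they showed that the minimax cost of hedging tends to the Black-Scholes price as $\zeta\to0$, given enough rounds. Their strategy measures time by the variance spent.

We use that clock to go in the opposite direction, from prices to regret. Let $R_i$ be the regret to benchmark $i$, and let $V_i$ be the sum of its squared increments. With no budget known in advance, for which nondecreasing functions $f_i$ can a learner guarantee $R_i\le f_i(V_i)$ for all $i$ at all times? Our answer is a Kraft inequality:
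$$\sum_i \mathbb P\big(W_v>f_i(v)\text{ for some }v\big)\le1,$$
where $W$ is a Brownian motion. Each term is the price of a one-touch option. The inequality is necessary for every $\zeta>0$, and for right-continuous $f_i$ it is sufficient in the limit $\zeta\to0$. The learner attains it by weighting each benchmark by the delta of a hedge for its option.

Second-order bounds were introduced by Cesa-Bianchi, Mansour and Stoltz [8]. The form studied here is that of Gaillard, Stoltz and van Erven [14], Squint [19] and MetaGrad [25]. These papers give upper bounds for particular functions. Exact descriptions of the achievable bounds exist for two experts or one dimension, in terms of the number of rounds [3, 15, 18, 27]. With that clock, even the minimax value has only recently been found for five experts [6]. Foster, Rakhlin and Sridharan [12] express achievability in general through the value of a multi-round game. To our knowledge, no explicit characterization of the second-order bounds above was known, even for two experts.

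Our results do not cover bounds that depend on the number of rounds, or other notions of variance such as those in [8, 13]. At a fixed $\zeta$, the Kraft inequality alone is not sufficient, and we quantify the correction it needs.

## 2 The Black-Scholes Price of a Regret Bound

Throughout, $W$ is a standard Brownian motion, $\phi$ and $\Phi$ are the standard Gaussian density and distribution function, and $\bar\Phi=1-\Phi$. Regret is additive, so we use the arithmetic (Bachelier) form of the Black-Scholes model. In it, the underlying equals $W_v$ after variance $v$ has been spent.

A *profile* is a function $f:[0,\infty)^2\to[0,\infty]$ that is nondecreasing in each argument. The value $f(s,d)$ is the regret allowed on an interval that starts at variance $s$ and accumulates variance $d$. Its *price* is
$$U(f)=\mathbb P\big(W_{s+d}-W_s>f(s,d)\text{ for some }s,d\ge0\big).\tag{1}$$
By monotonicity and path continuity, it is enough to consider rational $s,d$. We call $f$ *right-continuous* if $f(\theta s,\theta d)\to f(s,d)$ as $\theta\downarrow1$.

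A *static* profile has $f(s,d)=\infty$ for $s>0$, so it restricts only the total regret. We then write $f(v)$ for $f(0,v)$. Three static examples have classical prices.

* **Lines.** If $f(v)=a+bv$ with $a,b\ge0$, then $U(f)=e^{-2ab}$.
* **Budgets.** If $f(v)=a$ for $v\le c$ and $f(v)=\infty$ afterwards, then $U(f)=2\bar\Phi(a/\sqrt c)$.
* **Mixtures** [20]. Let $\gamma$ be a probability measure on a bounded subset of $(0,\infty)$, and let $0<p<1$. Define $f$ by
$$Z(f(v),v)=1/p,\qquad Z(x,v)=\int e^{\lambda x-\lambda^2v/2}\,\gamma(d\lambda).\tag{2}$$
This $f$ is concave because $Z$ is convex. The process $Z(W_v,v)$ is a continuous positive martingale that starts at 1 and tends to 0, so $U(f)=p$.

## 3 The Regret Game

Let $\mathcal K$ be a closed convex set of diameter at most 1 in a real Banach space. Fix distinct *benchmarks* $u_1,u_2,\ldots\in\mathcal K$, at least two and at most countably many, and a *jump bound* $\zeta>0$. In each round $t=1,2,\ldots$:

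1. The Investor chooses a position $w_t\in\mathcal K$.
2. Nature chooses a linear functional $g_t$ of norm at most $\zeta$.

Define
$$r_{t,i}=\langle g_t,u_i-w_t\rangle,\qquad R_{t,i}=\sum_{k\le t}r_{k,i},\qquad V_{t,i}=\sum_{k\le t}r_{k,i}^2 .$$
Then $|r_{t,i}|\le\zeta$. We call $V_{t,i}$ the *clock* of benchmark $i$.

For $\mathcal K=[0,1]$, the Investor trades a single asset. For the simplex with norm $\frac12\|\cdot\|_1$, with its vertices as benchmarks, we get prediction with expert advice with gains in $[-\zeta/2,\zeta/2]$.

A family of profiles $(f_i)$ is *$\zeta$-achievable* if some strategy guarantees, against every play of Nature,
$$R_{t,i}-R_{t',i}\le f_i\big(V_{t',i},\,V_{t,i}-V_{t',i}\big)\qquad\text{for all }i\text{ and }0\le t'\le t.\tag{3}$$
For static profiles, this says $R_{t,i}\le f_i(V_{t,i})$.

## 4 Main Results

**Theorem 1.** *For right-continuous profiles $(f_i)$, the following are equivalent.*

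*(a) There are $\zeta$-achievable families $(f_i^\zeta)$ such that each $f_i^\zeta\to f_i$ pointwise as $\zeta\to0$.*

*(b) $\sum_iU(f_i)\le1$.*

Condition (b) involves neither $\mathcal K$ nor the location of the benchmarks. In this limit, $N$ constant positions in one asset are exactly as hard to compete with as $N$ unrelated experts. Both directions follow from results at a fixed jump bound.

**Theorem 2.** *For every $\zeta>0$, every $\zeta$-achievable family satisfies $\sum_iU(f_i)\le1$. If the sum exceeds 1, Nature can break (3) within a number of rounds that does not depend on the Investor's strategy.*

**Theorem 3.** *Let $\delta_i>0$ satisfy $\sum_i(U(f_i)+\delta_i)\le1$. Then the profiles $(s,d)\mapsto f_i(s^+,d^+)$ are $\zeta$-achievable, where $0^+=0$ and, for $v>0$,*
$$v^+=\big(\sqrt v+3\zeta\sqrt L\big)^2,\qquad L=\log\frac1{\delta_i}+4\log\Big(3+\frac{s+d}{\zeta^2}\Big).\tag{4}$$

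For concave static profiles we need no slack $\delta_i$, and we obtain the best leading constant in the correction. Define
$$\hat f(V)=\inf_{v>V}\Big\{f(v)+\frac\zeta2\Big(3+\frac{f(v)}{\sqrt v}\Big)^2\Big\}.\tag{5}$$

**Theorem 4.** *Let $(f_i)$ be finite concave static profiles with $\sum_iU(f_i)\le1$. Then $(\hat f_i)$ is $\zeta$-achievable. For sufficiently many experts, this fails if $\frac12$ in (5) is replaced by a smaller constant, whatever constant replaces 3.*

We give three consequences. The first yields a closed-form minimax value for every $N$, and a family of bounds that cannot be improved at any point.

**Corollary 1.**

*(i) With $N$ benchmarks and $c>0$, consider the infimum of those $a$ for which the Investor can ensure $R_{t,i}\le a$ whenever $V_{t,i}\le c$. It is at least $\sqrt c\,\Phi^{-1}(1-\frac1{2N})$, and tends to this value as $\zeta\to0$.*

*(ii) Let $f_i$ be defined by (2) from $\gamma_i$ and $p_i$, where $\sum_ip_i=1$. Let $\tilde f_i\le f_i$ be static profiles, with strict inequality for some $i$ at some $v>0$. Then $(\tilde f_i)$ is not $\zeta$-achievable for any $\zeta$.*

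For comparison, Squint [19] guarantees $f_i(2V_{t,i})$ when $\zeta=1$ and $\gamma_i$ is supported in $(0,\frac12]$.

The other two consequences hold at any fixed $\zeta$. The martingale law of the iterated logarithm already forces an iterated logarithm in static bounds. The next result locates the exact boundary.

**Corollary 2.** *Suppose there are finitely many benchmarks. Let $f(v)=\sqrt v\,\rho(v)$, with $\rho$ positive, continuous and nondecreasing. The bounds $R_{t,i}\le f(V_{t,i})+C$ are $\zeta$-achievable for some $C$ if and only if*
$$\int_1^\infty\frac{\rho(v)}v\,e^{-\rho(v)^2/2}\,dv<\infty.\tag{6}$$

**Corollary 3.** *Suppose there are finitely many benchmarks. The common profile*
$$\sqrt{2\alpha\, d\log(3+s+d)}+C\log(3+s+d)$$
*is $\zeta$-achievable for some $C$ if $\alpha>1$, and for no $C$ if $0\le\alpha<1$.*

Section 5 proves Theorem 2 and the last claim of Theorem 4. Section 6 proves the upper bounds. Appendix C deduces Theorem 1 and the corollaries.

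## 5 Lower Bound

The reason for the inequality is easiest to see informally, in continuous time. Against fair gains, each regret is a Brownian motion run on its own clock. If that Brownian motion is going to break $f_i$, the Investor must stop the clock first, by converging to $u_i$. She can converge to only one benchmark, so these events are disjoint.

The proof below works directly in the discrete game. It combines the pathwise Taylor expansion of [1] with a choice of sign in the manner of Spencer's potential games [23].

**Proof of Theorem 2.** Suppose $\sum_iU(f_i)>1$. Since rational times suffice in (1), there are a finite set $J$ and a grid $0=c_0<c_1<\dots<c_m$ such that the open sets
$$O_i=\{y\in\mathbb R^m:\ y_l-y_j>f_i(c_j,c_l-c_j)\text{ for some }0\le j<l\le m\},\qquad y_0=0,$$
satisfy $\sum_{i\in J}\mathbb P((W_{c_1},\ldots,W_{c_m})\in O_i)>1$. Choose smooth functions $F_i:\mathbb R^m\to[0,1]$, compactly supported in $O_i$, such that
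$$\sum_{i\in J}\mathbb E F_i(W_{c_1},\ldots,W_{c_m})=1+\eta,\qquad\eta>0.$$

Nature will make each clock in $J$ land exactly on every grid point that it reaches. Suppose benchmark $i$ has clock $v\in[c_j,c_{j+1}]$ and regret $x$, and had regrets $y_1,\ldots,y_j$ at $c_1,\ldots,c_j$. Its Black-Scholes value is
$$P_i(x,v)=\mathbb E F_i\big(y_1,\ldots,y_j,\ x+W_{c_{j+1}-v},\ldots,x+W_{c_m-v}\big)\in[0,1].$$
The two values assigned at a grid point agree. When the clock reaches $c_m$, we call $i$ *finished* and freeze $P_i$ at $F_i(y)$.

On each grid interval, $\partial_vP_i+\frac12\partial_x^2P_i=0$, and each derivative of $P_i$ is bounded uniformly in $x,v,y$. Hence there is a constant $M$ such that
$$P_i(x+r,v+r^2)\ge P_i(x,v)+r\,\partial_xP_i(x,v)-M|r|^3\tag{7}$$
whenever $|r|\le1$ and $v+r^2\le c_{j+1}$.

Choose a functional $g$ of norm 1 for which the numbers $\langle g,u_i\rangle$, $i\in J$, are distinct. It exists because each pair of benchmarks excludes only a proper subspace of the dual. Let $\kappa>0$ be the smallest gap between these numbers. Fix $0<\epsilon\le\min\{\zeta,1\}$ with $M\epsilon|J|c_m<\eta$.

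While at least two members of $J$ are unfinished, Nature responds to $w_t$ with $g_t=\pm\theta g$, chosen as follows.

* The size $\theta$ is the largest number in $(0,\epsilon]$ for which no unfinished clock passes its next grid point.
* The sign makes $\sum r_{t,i}\,\partial_xP_i\ge0$, where the sum is over the unfinished $i\in J$.

Of any two unfinished benchmarks, one has $|\langle g,u_i-w_t\rangle|\ge\kappa/2$. So each round either brings an unfinished clock to a grid point or advances one by at least $\epsilon^2\kappa^2/4$. The procedure therefore ends within $|J|(m+4c_m/(\epsilon\kappa)^2)$ rounds.

By (7), the sum $\sum_{i\in J}P_i$ loses at most $M\epsilon|J|c_m<\eta$ in total, so it ends above 1. At most one benchmark is then unfinished, and it contributes at most 1. Thus some finished benchmark has $F_i(y)>0$. This means $y\in O_i$, so (3) is broken. ∎

**Proof of the last claim of Theorem 4.** With $N$ experts, Nature eliminates one expert per round. Suppose $m\ge2$ survive, with total weight $\omega$ in the Investor's position $w$. Let $j$ be a survivor of largest weight. Set $r_i=\zeta/m$ for the other survivors, $r_i=0$ for eliminated experts, and
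$$r_j=-\frac\zeta m\cdot\frac{\omega-w_j}{w_j}\ \ge\ -\zeta\,\frac{m-1}m,$$
with $r_j=0$ if $\omega=0$. Then $\langle w,r\rangle=0$, and the entries of $r$ lie in an interval of length $\zeta$. So a constant shift of $r$ is a legal gain vector whose instantaneous regrets are $r$. Nature plays it and eliminates $j$.

The last survivor has
$$R=\zeta\sum_{m=2}^N\frac1m\ge\zeta(\log N-1),\qquad V=\zeta^2\sum_{m=2}^N\frac1{m^2}<\zeta^2.$$
On the other hand, the line $f(v)=\sqrt{(\log N)/2}\,(\zeta+v/\zeta)$ has price $1/N$. With $\beta$ in place of $\frac12$, taking $v=\zeta^2$ in (5) would give $R\le(2\beta+o(1))\,\zeta\log N$. Hence $\beta\ge\frac12$. ∎

## 6 Upper Bound

### 6.1 From Hedges to Strategies

Let $B$ be a set of finite sequences with entries in $[-\zeta,\zeta]$. A *hedge* for $B$ is a pair of finite nonnegative functions $h,\Delta$ on all such sequences, with $h\ge1$ on $B$ and
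$$h(\mathbf r,r)\le h(\mathbf r)+\Delta(\mathbf r)\,r\qquad\text{for all }\mathbf r\text{ and }|r|\le\zeta.\tag{8}$$
Its *cost* is $h(\emptyset)$. Taking $r=-\zeta$ shows that $\Delta\le h/\zeta$.

Call a random sequence of bounded length *simple* if, given the past, each step is of one of two kinds:

* a constant in $[-\zeta,0]$;
* a mean-zero variable with two values $-a,b$, where $a,b\in(0,\zeta]$.

Let $\bar U(B)$ be the supremum, over simple sequences, of the probability that some prefix lies in $B$.

Part (a) of the next lemma is the standard way to aggregate supermartingales [9, 19]. Part (b) is an instance of superhedging duality [22].

**Lemma 1.**

*(a) Let $(h_i,\Delta_i)$ be hedges for $B_i$. Suppose their total cost is below 1, or is at most 1 and every $h_i$ is strictly positive. Then the strategy*
$$w_t=\frac{\sum_i\Delta_i\,u_i}{\sum_i\Delta_i},\qquad\Delta_i=\Delta_i(r_{1,i},\ldots,r_{t-1,i}),\tag{9}$$
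*keeps $(r_{1,i},\ldots,r_{t,i})$ outside $B_i$ for all $i,t$. If all $\Delta_i$ vanish, $w_t$ is arbitrary.*

*(b) Every $B$ has a hedge of cost $\bar U(B)$. Its function $h$ is strictly positive if every sequence has an extension in $B$.*

**Proof.** (a) As long as $\sum_ih_i\le1$, we have $\sum_i\Delta_i\le1/\zeta$, so (9) defines a point of $\mathcal K$. It satisfies $\sum_i\Delta_ir_{t,i}=0$. By (8), $\sum_ih_i$ never increases. Under either hypothesis, every $h_i$ therefore stays below 1.

(b) Let $h(\mathbf r)$ be the supremum of the probability of reaching $B$ by a simple continuation of $\mathbf r$, possibly empty. Prepending one step to nearly optimal continuations gives
$$h(\mathbf r)\ge h(\mathbf r,-a)\quad(a\ge0),\qquad h(\mathbf r)\ge\frac{b\,h(\mathbf r,-a)+a\,h(\mathbf r,b)}{a+b}\quad(a,b>0).$$
Hence $\Delta(\mathbf r)=\inf_{0<a\le\zeta}(h(\mathbf r)-h(\mathbf r,-a))/a$ is nonnegative and satisfies (8). Any given extension has positive probability under some simple continuation, which proves the last claim. ∎

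### 6.2 General Profiles

It remains to compare $\bar U$ with $U$. For continuous paths, Vovk [26] identified superhedging prices in the variance clock with Wiener measure. To handle jumps we use Skorokhod embedding, as Strassen [24] did for boundary crossing. The following lemma is proved in Appendix A.

**Lemma 2.** *Let $0<\delta\le1$. Any simple sequence, with sums $R_t$ and sums of squares $V_t$, can be realized together with $W$ and times $0=T_0\le T_1\le\cdots$ so that*
$$R_t-R_{t'}\le W_{T_t}-W_{T_{t'}}\qquad\text{for all }t'\le t,$$
*and, with probability at least $1-\delta/2$,*
$$T_t-T_{t'}\le\big(\sqrt{V_t-V_{t'}}+3\zeta\sqrt{L_t}\big)^2\qquad\text{for all }t'\le t.\tag{10}$$
*Here $L_t=\log(1/\delta)+4\log(3+V_t/\zeta^2)$.*

**Proof of Theorem 3.** Let $B_i$ be the set of sequences that break the claimed bound for $i$. Embed a simple sequence by Lemma 2 with $\delta=\delta_i$. Suppose that (10) holds and that $W$ does not break $f_i$.

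Fix $t'\le t$, and put $s=V_{t'}$ and $d=V_t-V_{t'}$. If $d=0$, the bound is trivial. If $s=0$, we may replace $t'$ by 0. Applying (10) to the pairs $(0,t')$ and $(t',t)$ gives
$$R_t-R_{t'}\le W_{T_t}-W_{T_{t'}}\le f_i(T_{t'},T_t-T_{t'})\le f_i(s^+,d^+).$$
Thus $\bar U(B_i)\le U(f_i)+\delta_i/2$. These costs sum to less than 1, so Lemma 1 applies. ∎

### 6.3 Concave Profiles

Theorem 4 takes two steps. We first replicate the one-touch option by convex European claims with different variance budgets. We then hedge each claim against the adversary without increasing its cost. Both lemmas are proved in Appendix B.

Call a static profile $f$ a *polygon* if it is continuous and piecewise linear, with knots $0=s_0<s_1<\dots<s_m$ and successive slopes $b_0>\dots>b_m>0$. Let $\ell$ be the line that extends its last piece. Replicating barriers by reflection is due to Carr and Chou [7]. What we need in addition is that a concave barrier makes all the replicating claims convex.

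**Lemma 3.** *For every polygon $f$ there are nondecreasing convex functions $\psi_1,\ldots,\psi_m$, vanishing on $(-\infty,0]$, such that*
$$\Pi(x,v)=e^{2b_m(x-\ell(v))}+\sum_{j:\,s_j>v}\mathbb E\,\psi_j\big(x+W_{s_j-v}-f(s_j)\big)\tag{11}$$
*satisfies $\Pi(f(v),v)=1$ for all $v$, and $\Pi(0,0)=U(f)$.*

Write $C(x,c)=\mathbb E(x+W_c)_+$ for the price of a call.

**Lemma 4.** *Let $\pi(x,v)$ be either an exponential $e^{\lambda x-\lambda^2v/2}$ with $\lambda>0$, or a call $C(x-K,c-v)\mathbf 1\{v<c\}$ with $K\ge0$ and $c>0$. There is an explicit function $h(x,v)\ge0$, nondecreasing in $x$ and nonincreasing in $v$, such that $h(0,0)=\pi(0,0)$ and*
$$h(x+r,v+r^2)\le h(x,v)+r\,\partial_xh(x,v)\qquad\text{for }|r|\le\zeta.\tag{12}$$
*Moreover, for $v>0$ and $x\ge0$, with $x\le K$ in the case of a call,*
$$h\Big(x+\frac\zeta2\Big(3+\frac x{\sqrt v}\Big)^2,\ v\Big)\ge\pi(x,v).\tag{13}$$
*For an exponential, $h$ is strictly positive.*

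These lemmas give a tail inequality of independent interest. Bounds of this type with no loss in probability were known for lines and mixtures [16]. Here the boundary can be any concave profile.

**Lemma 5.** *Let $f$ be a finite concave static profile. Let $R_t$ be a supermartingale with $R_0=0$ and increments in $[-\zeta,\zeta]$, and let $V_t$ be the sum of its squared increments. Then*
$$\mathbb P\big(R_t>\hat f(V_t)\text{ for some }t\big)\le U(f).$$

**Proof.** First let $f$ be a polygon. We have $\psi_j(y)=\int_{[0,\infty)}(y-k)_+\,\psi_j''(dk)$. So (11) is a positive combination of one exponential and of calls with budgets $s_j$ and strikes $K\ge f(s_j)$.

Let $h$ and $\Delta$ be the same combination of the functions from Lemma 4 and of their $x$-derivatives. Then $h(0,0)=U(f)$. Each component has derivative at most $1/\zeta$ times its value, so $h$ at most doubles in a step. Thus $h$ and $\Delta$ are finite along every sequence, and they satisfy (8).

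Suppose $R>\hat f(V)$, and choose $v>V$ for which the expression in (5) is below $R$. Every call with $s_j>v$ has strike at least $f(v)$. By monotonicity and (13),
$$h(R,V)\ge\Pi(f(v),v)=1.$$
Since $\Delta\ge0$, the process $h(R_t,V_t)$ is a nonnegative supermartingale. Ville's maximal inequality gives the claim for polygons.

For general $f$, enumerate the positive rationals and choose a supporting line of $f$ at each. Let $f_n(v)$ be $v/n$ plus the minimum of the first $n$ lines. These polygons lie above $f$ and decrease to $f$ on $(0,\infty)$. Hence $U(f_n)\le U(f)$ and $\hat f_n\downarrow\hat f$. The crossing events for $\hat f_n$ increase to the crossing event for $\hat f$. ∎

**Proof of the first claim of Theorem 4.** Let $B_i$ be the set of sequences with $R>\hat f_i(V)$. Lemma 5 gives $\bar U(B_i)\le U(f_i)$. Every sequence has an extension in $B_i$, since many tiny positive steps raise $R$ arbitrarily while adding at most 1 to $V$. Lemma 1 completes the proof. ∎

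For polygons, one can use in (9) the explicit, strictly positive hedges from the proof of Lemma 5.

## A Proof of Lemma 2

By scaling, assume $\zeta=1$. A constant step takes no Brownian time. A step with values $-a,b$ is realized by waiting for the increment of $W$ to leave $(-a,b)$. Constant steps are nonpositive, so the first claim follows.

Let $\tau$ be such an exit time and $r$ the exit value. Then $\mathbb E\tau=\mathbb Er^2=ab$. From any starting point in $(-a,b)$, the expected exit time is at most 1. The identity $\tau^k=k\int_0^\tau(\tau-t)^{k-1}dt$ and the Markov property give, by induction, $\mathbb E\tau^k\le k!\,ab$.

For an integer $j\ge1$, put $\theta=\frac1{2(j+1)}$ and $\kappa=\frac1{2j}$. Since $r^2\le1$,
$$\mathbb Ee^{\theta\tau-\kappa r^2}\le\mathbb E(e^{\theta\tau}-1)+\mathbb Ee^{-\kappa r^2}\le1+ab\Big(\frac\theta{1-\theta}-(1-e^{-\kappa})\Big)\le1.$$
The last step uses $\frac\theta{1-\theta}=\frac\kappa{1+\kappa}\le1-e^{-\kappa}$. So $\exp(\theta T_t-\kappa V_t)$ is a supermartingale.

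For an integer $m\ge0$, let $\sigma_m$ be the first $t$ with $V_t\ge m$. Put $\ell_{m,j}=\log\big((m+2)^2(j+1)^2/\delta\big)$, so that $\sum_{m,j}e^{-\ell_{m,j}}<\delta/2$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$,
$$T_t-T_{\sigma_m}\le(1+1/j)(V_t-V_{\sigma_m})+2(j+1)\ell_{m,j}\qquad\text{for all }m,j\text{ and }t\ge\sigma_m.$$

Given $t'\le t$, write $d=V_t-V_{t'}$ and $L=L_t$. Choose
$$m=\lfloor V_{t'}\rfloor,\qquad j=\Big\lceil\sqrt{(d+1)/(2L)}\,\Big\rceil.$$
Then $\sigma_m\le t'$ and $V_t-V_{\sigma_m}\le d+1$. As $L\ge4$, both $m+2$ and $j+1$ are at most $V_t+3$, so $\ell_{m,j}\le L$. Therefore
$$T_t-T_{t'}\le d+1+2\sqrt{2L(d+1)}+4L\le(\sqrt d+3\sqrt L)^2.\qquad∎$$

## B Proofs of Lemma 3 and Lemma 4

### B.1 Proof of Lemma 3

Write $q(y,v)=\Pi(f(v)+y,v)-1$. The function $q(\cdot,s_j)$ involves only $\psi_{j+1},\ldots,\psi_m$, so we may define, for $j=m,\ldots,1$ in turn,
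$$\psi_j(y)=\big(e^{2(b_{j-1}-b_j)y}-1\big)_+\;q(y,s_j)_+ .$$
By induction, both factors are nonnegative, nondecreasing and convex, with at most exponential growth. Their product has the same properties and vanishes for $y\le0$.

We claim that $y\mapsto e^{-b_jy}q(y,v)$ is odd for $s_j\le v<s_{j+1}$, where $s_{m+1}=\infty$. For $j=m$, this function is $2\sinh(b_my)$.

Assume the claim for some $j\ge1$. Then $q(0,s_j)=0$, so $q(y,s_j)\ge0$ for $y\ge0$. Put $b=b_{j-1}$ and $\tilde q=q(\cdot,s_j)+\psi_j$. Checking the two signs of $y$ shows that
$$k(y):=e^{-by}\tilde q(y)=e^{(b-b_j)|y|}\,e^{-b_jy}q(y,s_j),$$
which is odd. For $v=s_j-t\in[s_{j-1},s_j)$, formula (11) gives $q(y,v)=\mathbb E\,\tilde q(y+W_t-bt)$. A Gaussian change of measure yields
$$e^{-by}q(y,v)=e^{-b^2t/2}\,\mathbb E\,k(y+W_t),$$
which is again odd. This proves the claim, and taking $y=0$ gives $\Pi(f(v),v)=1$.

Let $\tau$ be the first time that $W_v=f(v)$. Up to time $\tau$, the process $\Pi(W_v,v)$ lies in $[0,1]$, and any claim that expires is worthless. The stopped process is therefore a bounded martingale. Its limit is 1 if $\tau<\infty$. Otherwise the limit is 0, since only the exponential remains after $s_m$. Hence $\Pi(0,0)=\mathbb P(\tau<\infty)$. This equals $U(f)$, because a Brownian motion that touches a Lipschitz curve almost surely exceeds it immediately. ∎

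### B.2 Proof of Lemma 4

Put $z=x/\sqrt v$ and $\Lambda=(3+z)^2/2$.

**Exponentials.** Let $\lambda'=\lambda/(1+\zeta\lambda)$ and $h(x,v)=\exp(\lambda'(x-\lambda v/2))$. For $|r|\le\zeta$,
$$\log(1+\lambda'r)\ge\lambda'r-\frac{\lambda'^2r^2}{2(1-\zeta\lambda')}=\lambda'\Big(r-\frac{\lambda r^2}2\Big),$$
which is (12). Inequality (13) reduces to $\Lambda\ge\lambda x-\lambda^2v/2$, and the right side is at most $z^2/2$.

**A potential for calls.** For $p\in[0,1]$, define
$$I(p)=\phi(\Phi^{-1}(p)),\qquad H(p)=-p\log p-(1-p)\log(1-p).$$
Both functions vanish at 0 and 1 and are symmetric about $\frac12$. They satisfy $I''=-1/I$ and $H''=-1/(p(1-p))$. The call price is $C(x,c)=\max_p\{px+\sqrt c\,I(p)\}$, with maximizer $\Phi(x/\sqrt c)$. We add an entropy term:
$$\Psi(x,c)=\max_{0\le p\le1}\{px+\sqrt c\,I(p)+\zeta H(p)\}\quad\text{for }c>0,\qquad\Psi(x,c)=0\quad\text{for }c\le0.$$

For $c>0$, the maximizer $p$ is unique and interior, and $p=\partial_x\Psi(x,c)$. We show that
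$$\Psi(x+r,c-r^2)\le\Psi(x,c)+pr\qquad\text{for }|r|\le\zeta.\tag{14}$$
The first-order condition and the concavity of $I$ give
$$\Psi(x,c)=\sqrt c\,\big(I(p)-pI'(p)\big)-\zeta\log(1-p)\ge\zeta p.$$
This proves (14) when $r^2\ge c$.

Now let $r^2<c$ and $q\in(0,1)$. Define the nonnegative quantities
$$D=\int_q^p\frac{y-q}{I(y)}\,dy,\qquad E=\int_q^p\frac{y-q}{y(1-y)}\,dy.$$
By Taylor's formula, the objective defining $\Psi(x,c)$ has value $\Psi(x,c)-\sqrt cD-\zeta E$ at $q$. Also $\sqrt c-\sqrt{c-r^2}\ge r^2/(2\sqrt c)$. So the objective defining $\Psi(x+r,c-r^2)$, evaluated at $q$, exceeds $\Psi(x,c)+pr$ by at most
$$(q-p)r-\frac{r^2I(q)}{2\sqrt c}-\sqrt cD-\zeta E\ \le\ |r|\Big(|q-p|-\sqrt{2I(q)D}-E\Big).$$

We check that the last bracket is nonpositive. By symmetry, assume $q<p$. Put $s=\log(p/q)$ and
$$k=\int_q^p\frac{y-q}y\,dy=q(e^s-1-s)\ge\frac{qs^2}2 .$$
Clearly $E\ge k$. Since $I(y)/y$ is nonincreasing, $I(q)D\ge qk$. Thus
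$$p-q=qs+k\le\sqrt{2qk}+k\le\sqrt{2I(q)D}+E.$$
Taking the supremum over $q$ proves (14).

**Matching the cost.** Let $p_0=\bar\Phi(K/\sqrt c)\le\frac12$, $C_0=C(-K,c)$ and $K'=K+\zeta H'(p_0)$. The maximizer in $\Psi(-K',c)$ is $p_0$, so
$$\Psi(-K',c)=C_0-\zeta\log(1-p_0)\le C_0+1.4\,\zeta p_0.$$
Define
$$h(x,v)=\frac{C_0}{\Psi(-K',c)}\,\Psi(x-K',c-v).$$
This function has the required cost and monotonicity, and (14) gives (12).

It remains to prove (13) for $0<v<c$ and $0\le x\le K$. Put
$$y_0=\frac K{\sqrt c},\qquad y_1=\frac{K-x}{\sqrt{c-v}},\qquad p_1=\bar\Phi(y_1),\qquad C_1=C(x-K,c-v).$$
Evaluate the objective at $p_1$, and use $H'(p_0)\le\log(1/p_0)$ and $H(p_1)\ge p_1\log(1/p_1)$. This gives
$$\Psi(x+\zeta\Lambda-K',c-v)\ge C_1+\zeta p_1\Big(\Lambda-\log\frac{p_1}{p_0}\Big).$$
It therefore suffices to show that
$$\log\frac{p_1}{p_0}+1.4\,\frac{p_0C_1}{C_0\,p_1}\le\Lambda.\tag{15}$$

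Let $\mu(y)=\phi(y)/\bar\Phi(y)-y$. For $y\ge0$, the Mills ratio inequalities of Sampford [21] and Birnbaum [4] state that
$$\frac2{y+\sqrt{y^2+8}}\le\mu(y)\le\frac2{y+\sqrt{y^2+4}}.$$
In particular, $1/(y+\sqrt2)\le\mu(y)\le\min\{1,1/y\}$.

By independence of Brownian increments, $p_0\ge\bar\Phi(z)\,p_1$. Hence
$$\log\frac{p_1}{p_0}\le-\log\bar\Phi(z)=\log2+\int_0^z(y+\mu(y))\,dy\le0.7+\frac{z^2}2+z.$$
Next, $C_0/p_0=\sqrt c\,\mu(y_0)$, $C_1/p_1=\sqrt{c-v}\,\mu(y_1)$ and $y_0\le z+y_1$. Hence
$$\frac{p_0C_1}{C_0\,p_1}\le\mu(y_1)\,(z+y_1+\sqrt2)\le z+1+\sqrt2.$$
The left side of (15) is thus at most $z^2/2+2.4z+4.1\le\Lambda$. ∎

## C Proofs of Theorem 1 and the Corollaries

**Proof of Theorem 1.** Assume (a). A path that breaks $f_i$ also breaks $f_i^\zeta$ for all small $\zeta$. Fatou's lemma and Theorem 2 give (b).

Assume (b). If some $U(f_i)=1$, every other profile has price 0 and so is infinite for $d>0$. Playing $u_i$ forever then achieves $(f_i)$. We may therefore assume that all prices are below 1.

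We claim that $0<U(f)<1$ implies $U(f+\epsilon)<U(f)$ for every $\epsilon>0$. The random variable
$$X=\sup_{s,d}\big(W_{s+d}-W_s-f(s,d)\big)$$
is a convex function of the path. Gaussian measures are log-concave [5], so $G(y)=\mathbb P(X\le y)=1-U(f+y)$ is log-concave and nondecreasing on $[0,\infty)$. If $G(\epsilon)=G(0)$, then $G$ is constant, and $\mathbb P(X<\infty)=G(0)\in(0,1)$. This is impossible, because $\{X<\infty\}$ is a tail event for the increments of $W$.

Consequently $\eta(\epsilon)=1-\sum_iU(f_i+\epsilon)$ is positive for every $\epsilon>0$. Apply Theorem 3 to $(f_i+\epsilon)$ with $\delta_i=2^{-i}\eta(\epsilon)$. Let $\epsilon=\epsilon(\zeta)$ tend to 0 so slowly that $\zeta^2\log(1/\eta(\epsilon))\to0$. Then $s^+\to s$ and $d^+\to d$ from above, with zeros left unchanged. Right-continuity gives (a). ∎

**Proof of Corollary 1.** (i) Theorem 2 requires $2N\bar\Phi(a/\sqrt c)\le1$. If this inequality is strict, it remains strict for some $c'>c$. Apply Theorem 3 to the budget profile with parameters $a,c'$, and note that $c^+\le c'$ for small $\zeta$.

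(ii) Suppose $\tilde f_i(v)<f_i(v)$. With positive probability, $W$ stays below $f_i$ on $[0,v]$ and has $W_v>\tilde f_i(v)$. Its conditional probability of later crossing $f_i$ is $p_iZ_i(W_v,v)<1$. Thus $U(\tilde f_i)>p_i$, and Theorem 2 applies. ∎

**Proof of Corollary 2.** The Kolmogorov-Erdős-Petrovsky test [17] states that the event $\{W_v\le\sqrt v\rho(v)\text{ for all large }v\}$ has probability 1 if (6) holds, and probability 0 otherwise. Let $N$ be the number of benchmarks.

If (6) fails, then $Y=\limsup_{v\to\infty}(W_v-f(v))\ge0$ almost surely. Since $Y-W_1$ is independent of $W_1$, which is unbounded below, we must have $Y=\infty$ almost surely. Thus $U(f+C)=1$ for every $C$, and Theorem 2 applies.

Suppose (6) holds. Replacing $\rho$ by $\min\{\rho(v),v^{1/6}\}$ preserves (6) and only strengthens the bound, so assume $\rho(v)\le v^{1/6}$. For $v\ge1$, put $v'=v-v^{2/3}$ and $\tilde f(v)=f(v')$, and set $\tilde f=0$ on $[0,1)$. The function
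$$\tilde\rho(v)=\tilde f(v)/\sqrt v=\sqrt{1-v^{-1/3}}\;\rho(v')$$
is nondecreasing and satisfies $\rho(v')^2-1\le\tilde\rho(v)^2\le\rho(v')^2$. A change of variable shows that it satisfies (6).

Hence $U(\tilde f+C)\le1/(2N)$ for large $C$. Theorem 3 with $\delta_i=1/(2N)$ achieves $\tilde f(v^+)+C$. Since $v^+=v+O(\sqrt{v\log v})$, we have $\tilde f(v^+)\le f(v)$ for large $v$. Increasing $C$ covers the remaining bounded range. ∎

**Proof of Corollary 3.** For $\alpha<1$, choose $\eta>0$ with $\alpha(1+\eta)<1$. On the interval $[n^{1+\eta},(n+1)^{1+\eta}]$, the increment of $W$ exceeds the profile with probability $n^{-\alpha(1+\eta)+o(1)}$. These events are independent and their probabilities have infinite sum. So the price is 1, and Theorem 2 applies.

For $\alpha>1$, fix $1<\beta<\alpha$ and put $f(s,d)=\sqrt{2\beta(d+1)\log(3+s+d)}$. By [10, Lemma 1.2.1], for each $\epsilon>0$ there is $C_\epsilon$ such that, for $0<k<T$ and $y>0$,
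$$\mathbb P\Big(\sup_{s\le T-k}\ \sup_{d\le k}|W_{s+d}-W_s|\ge y\sqrt k\Big)\le C_\epsilon\frac Tk\,e^{-y^2/(2+\epsilon)}.$$
Take $T=2^{j+3}$, $y^2=2\beta j\log2/(1+\epsilon)$, and all $k=(1+\epsilon)^m\le2^{j+2}$ with $m\ge0$. For small $\epsilon$, these probabilities are summable over $j$ and $m$. When $2^j\le s+d\le2^{j+1}$, the least such $k\ge d$ has $y\sqrt k\le f(s,d)$. By Borel-Cantelli, $\sup_{s,d}(W_{s+d}-W_s-f(s,d))$ is almost surely finite.

Thus $U(f+C)\le1/(2N)$ for large $C$, and Theorem 3 achieves $f(s^+,d^+)+C$. Finally,
$$\sqrt{d^++1}\le\sqrt d+O\big(\sqrt{\log(3+s+d)}\big),\qquad\log(3+s^++d^+)\le\log(3+s+d)+O(1).$$
Since $\beta<\alpha$, the stated bound follows after increasing $C$. ∎
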